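\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\EX}{\mathsf{EX}}
\newcommand{\MQ}{\mathsf{MQ}}

\title{Learning Sparse Polynomials using Local Membership Queries:\\ A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Awasthi, Feldman and Kanade proved that $t$-sparse real polynomials over
$\{0,1\}^n$ can be learned in polynomial time under locally smooth
distributions, with membership queries that stay within logarithmic distance of
random examples. We give a short, self-contained proof of their theorem. It
consists of one inclusion--exclusion identity, one injection, and one
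application of Hoeffding's inequality. It needs no anti-concentration bound, no
regression and no generalization argument. It also gives more:\\
\mbox{~~}(i) A query changes at most $\lfloor\log_2 t\rfloor+1$ bits of an
example, whatever the other parameters are.\\
\mbox{~~}(ii) The hypothesis is a sum of terms of the target, with their exact
coefficients.
\end{abstract}

\section{Introduction}

In the $\mathsf{PAC}$ model \citep{V84}, a learner must approximate an unknown
function $f$ from its values at points drawn from a distribution $D$. Membership
queries let it also ask for the value of $f$ at points of its choice. This makes
many more classes learnable, but the chosen points may bear no resemblance to
real data.

\medskip\noindent{\bf Local Membership Query Model}: \citet{AFK13} proposed to
allow only \emph{$r$-local} queries, which differ from a training example in at
most $r$ bits. They studied this model under \emph{locally $\alpha$-smooth}
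distributions, for which flipping one bit changes the probability of a point by
a factor of at most $\alpha$. Their main theorem (Theorems~1.1 and~3.1 of the
arXiv version) concerns polynomials over $\{0,1\}^n$ with at most $t$ terms and
real coefficients bounded by $B$. It states that these can be learned to squared
loss $\epsilon$, with confidence $1-\delta$, in time
$\poly((ntB/\epsilon)^\alpha,\log(n/\delta))$. The queries are
$O(\log(n/\epsilon)+\log(t/\epsilon))$-local and the hypothesis is a
multi-linear polynomial.

\medskip\noindent{\bf Our Results}: We give a simpler proof of that theorem, in
the following stronger form. The quantitative statement is
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:intro}
For every constant $\alpha$, queries of locality $\lfloor\log_2 t\rfloor+1$
suffice to learn $t$-sparse real polynomials over $\{0,1\}^n$, properly and in
polynomial time, under all locally $\alpha$-smooth distributions.
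\end{theorem}

\noindent By comparison, the original algorithm flips up to
$\Theta(\alpha\log(tB/\epsilon))$ bits of an example.

\medskip\noindent{\bf Techniques}: Let $f^S$ be the sum of the terms of $f$ that
contain all the variables in $S$. Awasthi et al.\ grow sets $S$ one variable at
a time, keeping those that pass a non-zero test on this part of $f$. To show
that no low-degree monomial is missed, they prove that a sparse polynomial with
a low-degree term is often non-zero. This anti-concentration bound is an
induction on the number of variables, carried through conditional and marginal
distributions. A second degree threshold then limits the number of sets kept.
Finally, the coefficients are fitted by $\ell_1$-constrained regression, which
requires a discretization and a uniform convergence argument.

We keep their way of growing sets, but put it to a different use. At a
\emph{single} point $x$, the numbers $f^S(x)$ determine, by M\"obius inversion,
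all the terms of $f$ that are non-zero at $x$. So each example can report exact
terms of $f$, and a vote takes the place of regression. The anti-concentration
bound also becomes unnecessary: if $f^S$ is rarely non-zero, then missing $S$
spoils only a few reports. All we need is that when $f^S$ is often non-zero, so
is $f^R$ for every $R\subseteq S$. This follows directly from the lemma that
computes $f^S(x)$ by local queries.

\medskip\noindent{\bf Related work}: The closest work is \citet{AFK13}, which
contains the only earlier proof we know of. Besides the search, we take from it
the observation that terms of high degree are rarely non-zero. Our
Lemma~\ref{lem:subsets} is a relative of the inequality used in its Appendix~D.1
for log-depth decision trees, which loses a factor $1+\alpha$ per variable.
Level-by-level searches over sets appear earlier in the Apriori algorithm
\citep{AS94} and in the bounded sieve of \citet{BMOS05}.

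\citet{RB91} and \citet{CDGK91} showed that a $t$-sparse polynomial over
$\mathrm{GF}(2)$ is determined by its values at the points with at most
$\lfloor\log_2 t\rfloor+1$ zeros. Lemma~\ref{lem:local} is a version of that
fact. We prove it from scratch by majority decoding, in the spirit of
\citet{Reed54} and of the majority rule of \citet{GNSTW16} for low-sensitivity
functions. \citet{BDS16} study local queries without assumptions on the
distribution, and their algorithm for a special class of DNF formulas also reads
terms off individual examples. \citet{EKPR26} give query-efficient algorithms
for sparse M\"obius inversion, using unrestricted queries and assuming that
coefficients do not cancel.

\medskip\noindent{\bf Organization}: Section~\ref{sec:prelim} sets up the model
and proves two elementary facts. Section~\ref{sec:main} contains the algorithm
and its complete analysis. Section~\ref{sec:concl} closes with some remarks.

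\section{Notation and Preliminaries}\label{sec:prelim}

\noindent{\bf Notation}: We identify $x\in\{0,1\}^n$ with the set
$\{i : x_i=1\}\subseteq[n]$, so $x\setminus Z$ is $x$ with the bits in $Z$ set
to $0$. Let $\xi_T(x)=\prod_{i\in T}x_i$. The \emph{terms} of a multi-linear
polynomial $g=\sum_T c_T\xi_T$ are the products $c_T\xi_T$ with $c_T\neq0$, and
$g$ is \emph{$t$-sparse} if it has at most $t$ terms. A term $c_T\xi_T$ is
\emph{active} at $x$ if $T\subseteq x$. As in \citet{AFK13}, arithmetic on reals
is exact.

\medskip\noindent{\bf Local Membership Queries}: The oracle $\EX(f,D)$ returns
$(x,f(x))$ for an independent $x\sim D$. The oracle $\MQ(f)$ returns $f(y)$ on
input $y$. The query $y$ is \emph{$r$-local} if it is within Hamming distance
$r$ of an example drawn from $\EX(f,D)$.

\medskip\noindent{\bf Locally Smooth Distributions}: For $\alpha\ge1$, a
distribution $D$ on $\{0,1\}^n$ is \emph{locally $\alpha$-smooth} if
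$D(x)\le\alpha D(y)$ whenever $x$ and $y$ differ in one bit. It follows that
$D(x\setminus Z)\ge\alpha^{-|Z|}D(x)$.

\begin{fact}\label{fact:smooth}
If $D$ is locally $\alpha$-smooth, then
$\Pr_{x\sim D}[T\subseteq x]\le e^{-|T|/(1+\alpha)}$ for every $T\subseteq[n]$.
\end{fact}
\begin{proof}
We have
$1=\sum_{x\supseteq T}\sum_{Z\subseteq T}D(x\setminus Z)\ge
(1+1/\alpha)^{|T|}\Pr[T\subseteq x]$, and
$(1+1/\alpha)^{-1}=1-\frac1{1+\alpha}\le e^{-1/(1+\alpha)}$.
\end{proof}

\noindent{\bf Polynomials}: For $g=\sum_Tc_T\xi_T$ and $S\subseteq[n]$, define
\[ g^S=\sum_{T\supseteq S}c_T\xi_T,\qquad\text{so that}\qquad
g^S(x)=\sum_{S\subseteq T\subseteq x}c_T. \]
If $g$ is $t$-sparse, so is $g^S$. Also, $(g^R)^S=g^S$ when $R\subseteq S$, and
$g^S(x)\ne0$ implies $S\subseteq x$.

\begin{fact}[Inclusion--exclusion]\label{fact:ie}
For every point $x$ and all $U\subseteq W\subseteq[n]$,
\begin{equation}\label{eq:ie}
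\sum_{U\subseteq V\subseteq W}(-1)^{|V\setminus U|}\,g^V(x)
\;=\;\sum_{T\subseteq x\,:\;T\cap W=U}c_T .
\end{equation}
\end{fact}
\begin{proof}
For $T\subseteq x$, the left side counts $c_T$ with weight
$\sum_{U\subseteq V\subseteq T\cap W}(-1)^{|V\setminus U|}$. This weight is $1$
if $T\cap W=U$ and $0$ otherwise.
\end{proof}

The only outside result we use is the inequality of \citet{H63}: the frequency
of an event in $m$ independent trials differs from its probability by $\theta$
or more with probability at most $2e^{-2m\theta^2}$.

\section{Learning Sparse Polynomials under Locally Smooth Distributions}
\label{sec:main}

Throughout this section, $f=\sum_Tc_T\xi_T$ is an unknown $t$-sparse polynomial
with $|c_T|\le B$ for all $T$, and $D$ is an unknown locally $\alpha$-smooth
distribution. We take $t,B\ge1$ and $0<\epsilon,\delta\le1/2$.

\begin{theorem}\label{thm:main}
The algorithm in Figure~\ref{alg} makes only
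$(\lfloor\log_2t\rfloor+1)$-local queries and runs in time
$\poly(n,(tB/\epsilon)^\alpha,\log(1/\delta))$. With probability at least
$1-\delta$, its output $h$ is the sum of a subset of the terms of $f$, and
$\E_{x\sim D}[(f(x)-h(x))^2]\le\epsilon$.
\end{theorem}

\noindent The algorithm uses the parameters
\begin{gather*}
r=\lfloor\log_2t\rfloor+1,\qquad
\eta=\frac{\epsilon}{7t^2B^2},\qquad
d=\lceil(1+\alpha)\ln(t/\eta)\rceil,\\
K=t2^d,\qquad
\theta=\frac{\eta}{\alpha^rK},\qquad
m=\lceil\theta^{-2}\ln(6K/\delta)\rceil .
\end{gather*}

\begin{figure}[ht]
\begin{center}
\fbox{\begin{minipage}{0.93\columnwidth}
{\bf Algorithm}: \textsc{Grow, Expand and Vote}\smallskip\\
{\bf inputs}: $n,t,B,\alpha,\epsilon,\delta$, oracles $\EX(f,D)$ and $\MQ(f)$\\
Every value $f^S(x)$ below is computed by Lemma~\ref{lem:local}.
\begin{enumerate}
\item Draw $m$ examples. Let $\cS_0=\{\emptyset\}$, and let
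$\cS_1,\dots,\cS_d$ be empty.
\item (Grow) {\bf for} $k=1,\dots,d$:
\begin{enumerate}
\item The \emph{candidates} are the sets $R\cup\{j\}$ with $R\in\cS_{k-1}$ and
$j\in[n]\setminus R$.
\item Each example $x$ puts into $\cS_k$ the candidates $S$ with $f^S(x)\neq0$.
If there are more than $K$ of these, it puts in only the first $K$.
\end{enumerate}
\item (Expand) Let $\cS=\cS_0\cup\dots\cup\cS_d$. For each example $x$, compute
the terms of the polynomial
\[ P_x(y)=\sum_{S\in\cS}f^S(x)\prod_{i\in S}(y_i-1). \]
\end{enumerate}
{\bf output} (Vote): the sum $h$ of all terms that appear in $P_x$, with the
same coefficient, for more than $3\eta m$ of the $m$ examples $x$.
\end{minipage}}
\end{center}
\caption{Learning a $t$-sparse polynomial.\label{alg}}
\end{figure}

\noindent{\bf Local Queries}: We first show that $f^S(x)$ can be found by
flipping at most $r$ bits of $x$ at a time, even when $|S|>r$.

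\begin{lemma}\label{lem:local}
Let $g$ be $t$-sparse. Then $g^S(x)$ can be computed in $2^{O(|S|)}$ operations
from the values $g(x\setminus Z)$ with $Z\subseteq S$ and $|Z|\le r$. If all
these values are zero, then $g^S(x)=0$.
\end{lemma}
\begin{proof}
We compute $g^W(x)$ for all $W\subseteq S$, in order of size. When we reach $W$,
the only unknown on the left side of~\eqref{eq:ie} is $g^W(x)$, and its
coefficient is $\pm1$.

If $|W|\le r$, take $U=\emptyset$. The right side is the given value
$g(x\setminus W)$, and we solve for $g^W(x)$.

If $|W|>r$, there are $2^{|W|}>2t$ choices of $U$. Each term of $g$ contributes
to the right side for at most one of them, so the right side is $0$ for more
than half of them. Hence, if we solve each of these equations as though its
right side were $0$, the majority answer is $g^W(x)$.

If all the given values are zero, then every value computed is zero.
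\end{proof}

\noindent{\bf Passing to Subsets}: Call a point $x$ \emph{tame} if no term of
$f$ of degree greater than $d$ is active at $x$. Every subset of a tame point is
tame. Let
\[ A_S=\{x : x\text{ is tame and }f^S(x)\neq0\}. \]
If $A_S\ne\emptyset$, then $S$ is contained in some $T$ with $c_T\neq0$ and
$|T|\le d$. Therefore
\begin{equation}\label{eq:few}
\text{$A_S$ is non-empty for at most $K$ sets $S$, all of size at most $d$.}
\end{equation}

\begin{lemma}\label{lem:subsets}
If $R\subseteq S$, then $D(A_R)\ge\alpha^{-r}D(A_S)$.
\end{lemma}
\begin{proof}
Let $x\in A_S$, so that $(f^R)^S(x)=f^S(x)\neq0$. By Lemma~\ref{lem:local} with
$g=f^R$, there is a point $y=x\setminus Z$ with $Z\subseteq S$, $|Z|\le r$ and
$f^R(y)\ne0$. Fix one such $y$ for each $x$. Then $y\in A_R$ and
$D(y)\ge\alpha^{-r}D(x)$. The map $x\mapsto y$ is injective, because
$S\subseteq x$ gives $x=y\cup S$. Summing over $x\in A_S$ proves the lemma.
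\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call $x$ \emph{bad} if it is not tame, or if it lies in some $A_S$ with
$D(A_S)<\eta/K$. Otherwise call it \emph{good}. By Fact~\ref{fact:smooth}
and~\eqref{eq:few},
\[ \Pr_{x\sim D}[x\text{ is bad}]\le te^{-d/(1+\alpha)}+K\cdot\eta/K\le2\eta. \]
Consider the non-empty events $A_S$, the event that $x$ is bad, and, for each
term of $f$, the event that it is active at $x$. These events depend only on $f$
and $D$, and there are at most $K+1+t\le3K$ of them. By Hoeffding's inequality,
except with probability $6Ke^{-2m\theta^2}\le\delta$, the frequency of each of
them in the sample differs from its probability by less than $\theta$. Assume
from now on that this holds, and note that $\theta\le\eta$.

\smallskip\emph{Grow.} Let $x$ be good and $f^S(x)\ne0$. We claim that
$S\in\cS$. Since $x\in A_S$, we have $|S|\le d$ and $D(A_S)\ge\eta/K$. For every
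$R\subseteq S$, Lemma~\ref{lem:subsets} gives $D(A_R)\ge\theta$, so some example
lies in $A_R$. That example is tame, so by~\eqref{eq:few} the limit of $K$ in
Step~2(b) does not affect it. Thus it puts $R$ into $\cS$ if $R$ is a candidate.
Starting from $\emptyset$ and adding the elements of $S$ one at a time, we get
$S\in\cS$.

\smallskip\emph{Expand.} Let $x$ be a good example. The coefficient of $\xi_U$
in $P_x$ is $\sum_{V\in\cS,\,V\supseteq U}(-1)^{|V\setminus U|}f^V(x)$. By the
claim, dropping the condition $V\in\cS$ does not change this sum.
By~\eqref{eq:ie} with $W=[n]$, it therefore equals $c_U$ if $U\subseteq x$, and
$0$ otherwise. So the terms of $P_x$ are exactly the terms of $f$ that are
active at $x$.

\smallskip\emph{Vote.} Fewer than $3\eta m$ examples are bad, so only terms of
$f$ can win the vote. A term of $f$ with $\Pr[T\subseteq x]\ge7\eta$ is active
at more than $6\eta m$ examples. More than $3\eta m$ of these are good, so this
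term does win. Hence $f-h$ is a sum of at most $t$ terms of $f$, each active
with probability less than $7\eta$. By Cauchy--Schwarz,
\[ \E[(f-h)^2]\le t\sum_{\text{terms }c_T\xi_T\text{ of }f-h}
c_T^2\Pr[T\subseteq x]\le7t^2B^2\eta=\epsilon. \]

\emph{Locality and running time.} Queries are made only through
Lemma~\ref{lem:local}, applied at an example, so they are $r$-local. On every
run, $|\cS_k|\le mK$ and all candidates have size at most $d$, so the time is
$\poly(n,m,K)$. Finally, $2^d\le2(t/\eta)^{2\alpha}$ and
$\alpha^r\le2^{\alpha r}\le(2t)^\alpha$. Thus $K$ and $1/\theta$ are at most
$(tB/\epsilon)^{O(\alpha)}$, which gives the stated bound.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

The proof uses smoothness in just two places, Fact~\ref{fact:smooth} and
Lemma~\ref{lem:subsets}. Values of $f$ are only added, subtracted and tested for
equality, and the bound $B$ matters only for the estimate of the squared loss.
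The argument therefore applies to coefficients in any field. With
$\eta=\epsilon/(7t)$, a union bound in place of Cauchy--Schwarz gives
$\Pr_{x\sim D}[h(x)\ne f(x)]\le\epsilon$, using
$\poly(n,(t/\epsilon)^\alpha,\log(1/\delta))$ operations and the same locality.

Like the theorem it proves, the algorithm assumes exact labels. \citet{AFK13}
separately adapt their tests to persistent classification noise when $f$ is
Boolean. We leave open whether the approach here has an equally simple
noise-tolerant version.

\end{document}
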